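\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsthm}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\KL}{\mathrm{KL}}
\allowdisplaybreaks

\begin{document}

\title{Exact Divergence Bounds for Classification Error Mismatch with Constrained Bayes Error and Overconfidence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A classifier that decides with a trained model instead of the true distribution can make more errors than the Bayes classifier. Yang, Eminyan, Schl\"uter and Ney bounded the Kullback--Leibler divergence from below in terms of this error mismatch $\Delta$ when the Bayes error is low. We show that, on the first segment of their bound, $\Delta$ can be replaced by $\max\{\Delta,2\Delta-2\kappa\}$ for every model. Here $\kappa$ bounds a one-sided calibration error that can be estimated from held-out data. For a model that is not overconfident, the divergence bound at least doubles, it quadruples in the limit of small mismatch, and the guaranteed mismatch is halved. More generally, we determine the exact minimum of every conditional $f$-divergence for all values of the mismatch, the Bayes error, $\kappa$ and the number of classes.
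\end{abstract}

\section{Introduction \& Related Work}

Speech recognizers, translation systems and image classifiers select their output by maximizing a posterior probability. With the true distribution $pr$, this rule attains the Bayes error $E_*$. With a trained model $q$, the error is larger by an amount $\Delta_q$, the classification error mismatch. Cross-entropy training controls the Kullback--Leibler (KL) divergence, so it matters how large a mismatch a given divergence permits.

Ney \cite{ney} approached this question through the total variation distance. Nussbaum-Thom et al.\ \cite{nussbaum} and Schl\"uter et al.\ \cite{schluter} found the tight unconstrained bound for $f$-divergences. Its KL case is $D_\KL(pr\|q)\ge B(\Delta_q)$, with
\[
B(u):=\tfrac12\big((1+u)\log(1+u)+(1-u)\log(1-u)\big).
\]
Foster and Krishnamurthy \cite{foster} showed, up to constants, that log-loss regression gives better guarantees when the optimal risk is small. Yang et al.\ \cite[Thm.~2]{yang24} proved the tight bound $D_\KL(pr\|q)\ge h_t(\Delta_q)$ under the constraint $E_*\le t<\frac12$, where
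\begin{equation}
h_t(u):=\begin{cases}(u+2t)\,B\big(\frac{u}{u+2t}\big),&0\le u\le1-2t,\\ B(u),&1-2t\le u\le1.\end{cases}
\label{eq:yang}
\end{equation}
In \cite{yang25} they linearized this bound and carried it over to class priors and sequences. To our knowledge, it is the best known bound of its kind for an arbitrary model.

Other work concerns exactly calibrated models, such as the true posterior given a feature of the observation. It includes the relations between error and entropy or mutual information in \cite{hellman,feder,han}, and the bounds on the cost of a feature transformation in \cite{silva,gyorfi}. For two classes, Perez-Lebel et al.\ \cite{perez} split the mismatch into a calibration term and a remainder, and bound the remainder by a variance. Trained networks are rarely calibrated exactly \cite{guo}, and these results do not give the tight divergence bound at a prescribed level of miscalibration.

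Since \eqref{eq:yang} is tight, a better KL bound must use more than $t$ and $\Delta_q$. The extremal model in \cite{yang24} suggests what to use. Whenever it is uncertain, it reports confidence $\frac12$ and picks the less probable of two classes. Such overconfidence is visible on held-out data. We measure it by a number $\kappa_q$, defined for every model, and prove that
\begin{equation}
D_\KL(pr\|q)\ge h_t\big(\max\{\Delta_q,\,2\Delta_q-2\kappa\}\big)
\label{eq:intro}
\end{equation}
for $E_*\le t$ and $\kappa\ge\max\{\kappa_q,0\}$, as long as the argument of $h_t$ is at most $1-2t$. This is one case of Theorem~\ref{thm:main}, which gives the exact bound for every conditional $f$-divergence and all parameter values, including $E_*\ge\frac12$. With no information on $\kappa_q$, the theorem still extends \eqref{eq:yang} to all $f$, and it improves the second segment when $E_*$ is known.

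The paper proceeds as follows. We first define the errors and the overconfidence. We then prove local bounds for one family of divergences and average them over the observations. Finally, we derive the exact bound, give distributions that attain it, and compare it with the earlier bounds.

\section{Classification Error Mismatch and Overconfidence}

Let $pr(c,x)$ be the true distribution of a class $c\in\{c_1,\dots,c_K\}$, $K\ge2$, and a discrete observation $x\in\mathcal X$, $|\mathcal X|\ge3$. Let $q(c|x)$ be the model posterior. Logarithms are natural, and $u_+:=\max\{u,0\}$. The two decision rules are
\[
c_*^x:=\argmax_c pr(c|x),\qquad c_q^x:=\argmax_c q(c|x).
\]
Our lower bounds hold however ties are resolved. In the examples, ties go to the smallest index. Put
\[
a_*(x):=pr(c_*^x|x),\quad a_q(x):=pr(c_q^x|x),\quad s(x):=q(c_q^x|x).
\]
These are the two local accuracies and the confidence of the model. Their averages under $pr(x)$ are denoted by $A_*$, $A_q$ and $S$. The errors and the mismatch are
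\[
E_*=1-A_*,\qquad E_q=1-A_q,\qquad \Delta_q=A_*-A_q .
\]

The \emph{overconfidence} of the model is
\begin{equation}
\kappa_q:=\sup_{\frac12\le\tau\le1}\ \sum_{x:\,s(x)\le\tau}pr(x)\big(s(x)-a_q(x)\big).
\label{eq:kappa}
\end{equation}
This is a one-sided form of the Kolmogorov--Smirnov calibration error \cite{gupta,arrieta}; see also the cutoff calibration error of \cite{rossellini}. It involves only the top class. It is at most the expected calibration error $\mathbb E\,|s-\mathbb E[a_q|s]|$, and it vanishes when the confidence is calibrated. We work with a constraint $\kappa_q\le\kappa$, where $\kappa\ge0$. Every model satisfies it with $\kappa=1$.

The overconfidence can be estimated without knowledge of $pr$. The sum in \eqref{eq:kappa} equals
\[
\int_0^\tau\big(F(\tau)-F(u)\big)\,du-G(\tau),
\]
where $F(\tau):=\Pr\{s(x)\le\tau\}$ and $G(\tau):=\Pr\{s(x)\le\tau,\,c=c_q^x\}$. On $[0,1]$, $G$ is the distribution function of the variable that equals $s(x)$ if $c=c_q^x$ and $2$ otherwise. An empirical distribution function from $n$ independent samples has uniform error above $\epsilon$ with probability at most $2e^{-2n\epsilon^2}$ \cite{massart}. Hence, with probability at least $1-\eta$, the empirical version of \eqref{eq:kappa} is within $3\sqrt{\log(4/\eta)/(2n)}$ of $\kappa_q$, whatever $K$ and $\mathcal X$ are.

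We call a triple $(E_*,\Delta_q,\kappa)$ with $\kappa\ge0$ \emph{admissible} if $A_*=1-E_*$ and $A_q=A_*-\Delta_q$ satisfy $0\le A_q\le A_*\le1$ and
\begin{equation}
(K-1)A_*+A_q\ge1,\qquad A_q+\kappa\ge1/K .
\label{eq:adm}
\end{equation}
Every pair $(pr,q)$ with $\kappa_q\le\kappa$ gives an admissible triple. Indeed, $(K-1)a_*(x)+a_q(x)\ge1$ for each $x$, and $s(x)\ge1/K$ together with the choice $\tau=1$ gives
\begin{equation}
1/K\le S\le A_q+\kappa .
\label{eq:S}
\end{equation}

\section{Relationship between Local Error Mismatch and Confidence}

\subsection{Decomposition of an $f$-Divergence}
Let $f:(0,\infty)\to\mathbb R$ be convex with $f(1)=0$. For probability vectors $P$ and $Q$, let
\[
D_f(P\|Q):=\sum_iQ_i\,f(P_i/Q_i),
\]
with $f(0)=f(0^+)$, $0f(0/0)=0$ and $0f(p/0)=p\lim_{u\to\infty}f(u)/u$. The KL divergence corresponds to $f(u)=u\log u$. For $\gamma>0$, let
\begin{equation}
\begin{aligned}
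H_\gamma(P\|Q)&:=\sum_i(P_i-\gamma Q_i)_+\\
&=\max_{0\le\varphi_i\le1}\sum_i\varphi_i(P_i-\gamma Q_i).
\end{aligned}
\label{eq:test}
\end{equation}
Constant $\varphi$ shows that $H_\gamma\ge(1-\gamma)_+$.

We use the known integral representation of $D_f$ \cite{liese,sason}, which Reid and Williamson \cite{reid} applied to Pinsker-type inequalities. Let $\mu_f$ be the nonnegative Stieltjes measure of the right derivative $f'_+$. Then
\begin{align*}
f(u)=f'_+(1)(u-1)&+\int_{(0,1]}(\gamma-u)_+\,d\mu_f(\gamma)\\
&+\int_{(1,\infty)}(u-\gamma)_+\,d\mu_f(\gamma).
\end{align*}
Summing over $i$, with monotone convergence for the zero entries, gives
\begin{equation}
D_f(P\|Q)=\int_{(0,\infty)}\!\big(H_\gamma(P\|Q)-(1-\gamma)_+\big)\,d\mu_f(\gamma).
\label{eq:rep}
\end{equation}

\subsection{Local Bounds for $H_\gamma$}
Fix $x$ and omit it from the notation. Write $H_\gamma$ for $H_\gamma(pr(\cdot|x)\|q(\cdot|x))$, and let $m:=(a_*+a_q)/2$. For $1<\gamma<2$, define the weight
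\begin{equation}
\omega_\gamma(s):=\min\big\{2-\gamma,\ (1/s-\gamma)_+\big\}.
\label{eq:omega}
\end{equation}
The last inequality below is the key step. In it, the gap $s-a_q$ carries a nonnegative, non-increasing weight that depends only on the confidence. This is what allows \eqref{eq:kappa} to control its average.

\begin{theorem}\label{thm:local}
For all $\gamma>0$,
\begin{align}
H_\gamma&\ge a_*-\gamma s,\label{eq:l1}\\
H_\gamma&\ge 1-a_q-\gamma(1-s).\label{eq:l2}
\end{align}
For $0<\gamma\le1$,
\begin{equation}
H_\gamma\ge a_*-\gamma m.\label{eq:l3}
\end{equation}
For $1<\gamma<2$,
\begin{align}
H_\gamma&\ge a_*+1-\gamma-(2-\gamma)m,\label{eq:l4}\\
H_\gamma&\ge a_*+1-\gamma-(2-\gamma)a_q-\omega_\gamma(s)(s-a_q).\label{eq:l5}
\end{align}
\end{theorem}

\begin{proof}
In \eqref{eq:test}, the indicator of $c_*^x$ gives \eqref{eq:l1}, because $q(c_*^x|x)\le s$. The indicator of all classes except $c_q^x$ gives \eqref{eq:l2}.

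We next prove \eqref{eq:l3} and \eqref{eq:l4}. If $c_*^x=c_q^x$, then $m=a_*$. The right-hand sides are then $(1-\gamma)a_*$ and $(1-\gamma)(1-a_*)$, and both are at most $(1-\gamma)_+$. If $c_*^x\ne c_q^x$, then $m\le\frac12$. Take $\varphi=1$ on $c_*^x$, $\varphi=0$ on $c_q^x$, and $\varphi=\frac12$ elsewhere. Its mean is $\frac12+a_*-m$ under $pr(\cdot|x)$ and at most $\frac12$ under $q(\cdot|x)$. Thus
\[
H_\gamma\ge a_*-m+(1-\gamma)/2 .
\]
In the respective ranges of $\gamma$, this exceeds the right-hand sides of \eqref{eq:l3} and \eqref{eq:l4} by $|1-\gamma|(\frac12-m)\ge0$.

For \eqref{eq:l5}, call the right-hand side $R$ and write $\omega=\omega_\gamma(s)$. There are three cases.

\emph{Case 1: $s\le\frac12$.} Here $\omega=2-\gamma$, so
\[
R=a_*-\gamma s-(\gamma-1)(1-2s)\le a_*-\gamma s,
\]
and \eqref{eq:l1} applies.

\emph{Case 2: $s>\frac12$ and $c_*^x\ne c_q^x$.} Here $\omega s=(1-\gamma s)_+$ and $a_*\le1-a_q$. Since $\omega\le2-\gamma$,
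\begin{align*}
R&=a_*+1-\gamma-(2-\gamma-\omega)a_q-\omega s\\
&\le(1-a_q)+1-\gamma-(1-\gamma s)=1-a_q-\gamma(1-s),
\end{align*}
and \eqref{eq:l2} applies.

\emph{Case 3: $s>\frac12$ and $c_*^x=c_q^x$.} Here $a_q=a_*$, so
\[
R=(1-\gamma)(1-a_*)-\omega(s-a_*).
\]
If $s\ge1/\gamma$, then $\omega=0$ and $R\le0$. Otherwise $\omega=1/s-\gamma$, and by \eqref{eq:l1},
\[
R=\frac{1-s}{s}\,(a_*-\gamma s)\le(a_*-\gamma s)_+\le H_\gamma .\qedhere
\]
\end{proof}

\section{Relationship between Global Error Mismatch and Overconfidence}

\subsection{Conditional $f$-Divergence}
The conditional $f$-divergence is
\[
\bar D_f:=\sum_xpr(x)\,D_f\big(pr(\cdot|x)\,\|\,q(\cdot|x)\big),
\]
and $\bar H_\gamma$ is the corresponding average of $H_\gamma$.

\begin{lemma}\label{lem:compare}
If probability vectors $P,Q$ satisfy $\bar H_\gamma\ge H_\gamma(P\|Q)$ for all $\gamma>0$, then $\bar D_f\ge D_f(P\|Q)$ for every $f$.
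\end{lemma}
\begin{proof}
Apply \eqref{eq:rep} at each $x$ and average. The integrand is nonnegative, so the sum and the integral can be exchanged. Then compare with \eqref{eq:rep} for $P$ and $Q$.
\end{proof}

Let $M:=(A_*+A_q)/2$. We define the \emph{effective mismatch} $\Gamma$ and an associated accuracy $\sigma$ by
\begin{align}
\Gamma&:=\max\{\Delta_q,\ 2\Delta_q-2\kappa\},\label{eq:Gamma}\\
\sigma&:=A_*-\Gamma/2=\min\{M,\ A_q+\kappa\}.\label{eq:sigma}
\end{align}

\begin{lemma}\label{lem:global}
If $\kappa_q\le\kappa$, then
\begin{align}
\bar H_\gamma&\ge A_*-\gamma S,&&\gamma>0,\label{eq:g1}\\
\bar H_\gamma&\ge1-A_q-\gamma(1-S),&&\gamma>0,\label{eq:g2}\\
\bar H_\gamma&\ge A_*-\gamma\sigma,&&0<\gamma\le1,\label{eq:g3}\\
\bar H_\gamma&\ge A_*+1-\gamma-(2-\gamma)\sigma,&&1<\gamma<2.\label{eq:g4}
\end{align}
\end{lemma}
\begin{proof}
Averaging \eqref{eq:l1} and \eqref{eq:l2} gives \eqref{eq:g1} and \eqref{eq:g2}. Averaging \eqref{eq:l3} and \eqref{eq:l4} gives \eqref{eq:g3} and \eqref{eq:g4} with $M$ in place of $\sigma$. It remains to prove these two with $A_q+\kappa$ in place of $\sigma$. For \eqref{eq:g3}, this follows from \eqref{eq:g1} and \eqref{eq:S}. For \eqref{eq:g4}, we write the weight as a mixture of cutoffs, a standard device for cumulative calibration errors (cf.\ \cite{rossellini}):
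\[
\omega_\gamma(s)=\int_{1/2}^{1/\gamma}\mathbf 1\{s\le\tau\}\,\frac{d\tau}{\tau^2}.
\]
By Fubini's theorem and \eqref{eq:kappa},
\begin{align*}
&\sum_xpr(x)\,\omega_\gamma(s(x))\big(s(x)-a_q(x)\big)\\
&\qquad\le\kappa\int_{1/2}^{1/\gamma}\frac{d\tau}{\tau^2}=(2-\gamma)\kappa .
\end{align*}
Averaging \eqref{eq:l5} now gives the claim.
\end{proof}

\subsection{Joint KL-Divergence}
For a joint model $q(c,x)=q(x)q(c|x)$, the chain rule gives
\begin{equation}
D_\KL(pr\|q)=\bar D_\KL+\sum_xpr(x)\log\frac{pr(x)}{q(x)}\ge\bar D_\KL ,
\label{eq:chain}
\end{equation}
with equality for $q(x)=pr(x)$. Every tight bound on $\bar D_\KL$ below is therefore also a tight bound on the joint divergence considered in \cite{yang24}. For other $f$, our statements concern the conditional divergence.

\section{Exact Bounds with Constraints on $E_*$ and $\kappa_q$}

\subsection{Bound for $f$-Divergence}
Let $B_f(u):=\frac12\big(f(1+u)+f(1-u)\big)$, with the convention $0\cdot B_f(0/0)=0$. For $0<v<\frac12$, define
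\begin{equation}
\begin{gathered}
b_v:=\min\Big\{A_q,\ \frac{E_*v}{1-v}\Big\},\\
P_v:=(A_*,\ E_*-b_v,\ b_v),\quad Q_v:=(v,\ 1-2v,\ v).
\end{gathered}
\label{eq:PQv}
\end{equation}
Finally, let $\bar v:=\min\{A_q+\kappa,\ A_*/(1+\Delta_q)\}$.

\begin{theorem}\label{thm:main}
Let $K\ge2$ and $\kappa\ge0$, and let $f$ be convex with $f(1)=0$. Every pair $(pr,q)$ with $\kappa_q\le\kappa$ satisfies $\bar D_f\ge\Phi_f$, where
\begin{equation}
\Phi_f:=\begin{cases}
(\Gamma+2E_*)\,B_f\Big(\dfrac{\Gamma}{\Gamma+2E_*}\Big),&\Gamma\le1-2E_*,\\[3mm]
\displaystyle\min_{1/K\le v\le\bar v}D_f(P_v\|Q_v),&\Gamma>1-2E_* .
\end{cases}
\label{eq:main}
\end{equation}
Conversely, for every admissible $(E_*,\Delta_q,\kappa)$ there is a pair on $K$ classes and at most three observations that has Bayes error $E_*$, mismatch $\Delta_q$, $\kappa_q\le\kappa$ and $\bar D_f=\Phi_f$.
\end{theorem}

The two segments correspond to $\sigma\ge\frac12$ and $\sigma<\frac12$. The proof needs one more lemma, for the second segment.

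\begin{lemma}\label{lem:order}
For an admissible triple with $\sigma<\frac12$, we have $1/K\le\bar v<\frac12$, and hence $K\ge3$. Moreover, for $1/K\le v\le\bar v$,
\begin{equation}
\frac{A_*}{v}\ \ge\ \frac{E_*-b_v}{1-2v}\ \ge\ \frac{b_v}{v}.
\label{eq:order}
\end{equation}
The last two ratios are equal if $b_v<A_q$.
\end{lemma}
\begin{proof}
The inequality $A_*/(1+\Delta_q)\ge1/K$ is equivalent to the first condition in \eqref{eq:adm}. With the second condition, this gives $\bar v\ge1/K$. The inequality $A_*/(1+\Delta_q)<\frac12$ is equivalent to $M<\frac12$. Thus $\sigma<\frac12$ implies $\bar v<\frac12$.

The second inequality in \eqref{eq:order} is equivalent to $b_v\le E_*v/(1-v)$. So it holds, with equality if $b_v<A_q$. If $b_v=A_q$, the first inequality is equivalent to $v(1+\Delta_q)\le A_*$, which follows from $v\le\bar v$. If $b_v<A_q$, the middle ratio is $E_*/(1-v)$, and $v\le A_*$ gives $E_*/(1-v)\le1\le A_*/v$.
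\end{proof}

The minimum in \eqref{eq:main} thus ranges over a nonempty compact interval on which $Q_v$ is positive. It is attained, since $D_f(P_v\|Q_v)$ is continuous there with values in $[0,\infty]$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Lower bound, first segment.} For $\Gamma=0$ the bound is zero, so let $\Gamma>0$. Put $w:=\Gamma+2E_*=2(1-\sigma)\le1$ and
\begin{equation}
P:=(\Gamma+E_*,\ 1-w,\ E_*),\quad Q:=\big(\tfrac w2,\ 1-w,\ \tfrac w2\big).
\label{eq:PQ}
\end{equation}
The entries of $P$ are those of $Q$ multiplied by $1+\Gamma/w$, $1$ and $1-\Gamma/w$. Hence $D_f(P\|Q)=wB_f(\Gamma/w)$. For $\gamma\le1$, the first two terms $P_i-\gamma Q_i$ are nonnegative, so
\[
H_\gamma(P\|Q)=\max\{1-\gamma,\ A_*-\gamma\sigma\}.
\]
For $\gamma>1$, only the first term can be positive, so
\begin{align*}
H_\gamma(P\|Q)&=(\Gamma+E_*-\gamma w/2)_+\\
&=\big(A_*+1-\gamma-(2-\gamma)\sigma\big)_+ .
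\end{align*}
This vanishes for $\gamma\ge2$. By \eqref{eq:g3}, \eqref{eq:g4} and $\bar H_\gamma\ge(1-\gamma)_+$, we have $\bar H_\gamma\ge H_\gamma(P\|Q)$ for all $\gamma$. Lemma~\ref{lem:compare} gives the bound.

\emph{Lower bound, second segment.} Take $v:=\min\{S,\ A_*/(1+\Delta_q)\}$. By \eqref{eq:S} and Lemma~\ref{lem:order}, $1/K\le v\le\bar v<\frac12$. Put
\[
\ell_1:=A_*-\gamma v,\qquad \ell_2:=1-A_q-\gamma(1-v).
\]
Since $v\le S$, \eqref{eq:g2} gives $\bar H_\gamma\ge\ell_2$. If $v=S$, then \eqref{eq:g1} gives $\bar H_\gamma\ge\ell_1$. Otherwise $v=A_*/(1+\Delta_q)$, so that
\[
\ell_1=v(1+\Delta_q-\gamma),\qquad\ell_2=(1-v)(1+\Delta_q-\gamma),
\]
and $\ell_1\le(\ell_2)_+$ because $v<\frac12$. In both cases,
\begin{equation}
\bar H_\gamma\ge\max\{0,\ \ell_1,\ \ell_2,\ 1-\gamma\}.
\label{eq:four}
\end{equation}
By \eqref{eq:order}, the positive entries of $P_v-\gamma Q_v$ form an initial segment. If $b_v=A_q$, the sums over the four initial segments are $0$, $\ell_1$, $\ell_2$ and $1-\gamma$. If $b_v<A_q$, the last two entries have the same sign, so the positive entries sum to $0$, $\ell_1$ or $1-\gamma$. Thus \eqref{eq:four} implies $\bar H_\gamma\ge H_\gamma(P_v\|Q_v)$ for all $\gamma$. Lemma~\ref{lem:compare} gives $\bar D_f\ge D_f(P_v\|Q_v)\ge\Phi_f$.

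\emph{Equality, first segment.} If $\Delta_q=0$, then $E_*\le\frac12$, and one observation with $pr(\cdot|x)=q(\cdot|x)=(A_*,E_*,0,\dots,0)$ suffices. Otherwise let $\lambda:=\frac12(1+\Gamma/w)$, and use the following distributions on $c_1,c_2$:
\[
\begin{array}{c|c|c|c}
x&pr(x)&pr(\cdot|x)&q(\cdot|x)\\\hline
x_0&1-w&(1,0)&(1,0)\\
x_1&w(1-\Delta_q/\Gamma)&(\lambda,1-\lambda)&(\frac12,\frac12)\\
x_2&w\Delta_q/\Gamma&(1-\lambda,\lambda)&(\frac12,\frac12)
\end{array}
\]
The model always selects $c_1$. The Bayes error is $w(1-\lambda)=E_*$, and the mismatch is $pr(x_2)(2\lambda-1)=\Delta_q$. For every $\tau\in[\frac12,1]$, the sum in \eqref{eq:kappa} equals
\[
\big(pr(x_2)-pr(x_1)\big)\big(\lambda-\tfrac12\big)=\Delta_q-\Gamma/2\le\kappa .
\]
The divergence is $wB_f(2\lambda-1)=\Phi_f$.

\emph{Equality, second segment.} Let $v$ attain the minimum in \eqref{eq:main}. Put $\rho:=(E_*-b_v)/(K-2)$ and $\nu:=(1-2v)/(K-2)$, and use two observations with
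\begin{align*}
pr(\cdot|x_1)&=(A_*,b_v,\rho,\dots,\rho),\\
pr(\cdot|x_2)&=(b_v,A_*,\rho,\dots,\rho),\\
q(\cdot|x_1)=q(\cdot|x_2)&=(v,v,\nu,\dots,\nu).
\end{align*}
Since $b_v\le A_q\le A_*$, their probabilities can be chosen so that $pr(x_1)A_*+pr(x_2)b_v=A_q$. From $v\ge1/K$ we get $\nu\le v$. The model therefore selects $c_1$ and has accuracy $A_q$. By \eqref{eq:order}, $\rho\le A_*\nu/v\le A_*$, so the Bayes accuracy is $A_*$. Finally, $\kappa_q=v-A_q\le\kappa$, and both local divergences equal $D_f(P_v\|Q_v)$.
\end{proof}

\subsection{Bound for KL-Divergence}
For the KL divergence, $B_f=B$, and the second segment also has a closed form.

\begin{corollary}\label{cor:kl}
For an admissible triple with $\Gamma>1-2E_*$, let $v=\max\{\sigma,1/K\}$. Then
\[
\Phi_\KL=A_*\log\frac{A_*}{v}+(E_*-b_v)\log\frac{E_*-b_v}{1-2v}+b_v\log\frac{b_v}{v}.
\]
For any fixed $E_*$ and $\Delta_q$, the bound $\Phi_\KL$ is strictly decreasing in $\kappa$ on the admissible part of $[0,\Delta_q/2]$.
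\end{corollary}
\begin{proof}
The function $T(v):=D_\KL(P_v\|Q_v)$ is continuous on $(0,\frac12)$. The condition $b_v<A_q$ is equivalent to $v<A_q+v\Delta_q$, which implies $v<M\le A_*$. On the interval where it holds, $T(v)$ is the divergence between $(A_*,E_*)$ and $(v,1-v)$, so
\[
T'(v)=\frac{v-A_*}{v(1-v)}<0 .
\]
On the interval where $b_v=A_q$,
\[
T'(v)=\frac{2(v-M)}{v(1-2v)} .
\]
Hence $T$ decreases strictly up to $M$ and increases after $M$. Its minimizer on $[1/K,\bar v]$ is the point nearest to $M$.

Since $\sigma<\frac12$ and $\sigma\le M$, we have $\sigma(1+\Delta_q)\le M+\Delta_q/2=A_*$. Thus $\sigma\le\bar v\le A_q+\kappa$. If $\sigma=M$, the nearest point is $\max\{\sigma,1/K\}$. If $\sigma<M$, then $\sigma=A_q+\kappa=\bar v$, and the nearest point is $\sigma$. This proves the formula.

For admissible $\kappa\le\Delta_q/2$, we have $\sigma=A_q+\kappa\in[1/K,M]$. While $\sigma<\frac12$, the bound $T(\sigma)$ is strictly decreasing in $\kappa$. While $\sigma\ge\frac12$, the first line of \eqref{eq:main} is strictly increasing in $\Gamma=2\Delta_q-2\kappa$. There is no upward jump between the segments, because $\Phi_\KL$ is a minimum over a set of pairs that grows with $\kappa$.
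\end{proof}

The value of $\Phi_\KL$ at $\kappa=\Delta_q/2$ is attained by some pair, so it is at least $h_t(\Delta_q)$ whenever $E_*\le t<\frac12$. Therefore \emph{$\Phi_\KL$ is strictly larger than $h_t(\Delta_q)$ whenever $\kappa<\Delta_q/2$}, on both segments of \eqref{eq:yang}.

There is also a gain with no information on the overconfidence, that is, for $\kappa=1$. If $\Delta_q>(1-2E_*)_+$, then $2M<1$, and
\[
\Phi_\KL\ge T(M)=2M\,B\Big(\frac{\Delta_q}{2M}\Big)>B(\Delta_q).
\]
The first inequality is an equality when $M\ge1/K$. In this range, \cite{nussbaum,schluter,yang24} give $B(\Delta_q)$.

\subsection{Bayes Error below a Threshold}
We now return to the constraint used in \cite{yang24}.

\begin{corollary}\label{cor:t}
Let $E_*\le t<\frac12$, $\kappa\ge0$ and $\kappa_q\le\kappa$.
\begin{enumerate}
\item If $\Gamma\le1-2t$, then for every $f$ and $K$ the following bound holds and is tight:
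\[
\bar D_f\ge(\Gamma+2t)\,B_f\Big(\frac{\Gamma}{\Gamma+2t}\Big).
\]
In particular, \eqref{eq:intro} holds and is tight.
\item If $\Gamma>1-2t$, the tight bound is the infimum of $\Phi_f$ over the admissible $E_*\le t$. For $K=2$ it equals $B_f(\Gamma)$.
\item If $D_\KL(pr\|q)<B(1-2t)$, then
\[
\Delta_q\le\min\{\delta,\ \delta/2+\kappa\},\quad \delta:=h_t^{-1}\big(D_\KL(pr\|q)\big).
\]
\end{enumerate}
\end{corollary}
\begin{proof}
The function $B_f$ is convex with $B_f(0)=0$. Hence $B_f(u)/u$ is non-decreasing, and $wB_f(\Gamma/w)$ is non-increasing in $w$.

If $\Gamma\le1-2t$, every $E_*\in[0,t]$ is admissible and lies in the first segment of \eqref{eq:main}. The smallest bound occurs at $E_*=t$. With \eqref{eq:chain}, this proves 1).

The first statement of 2) is immediate from Theorem~\ref{thm:main}. For $K=2$, condition \eqref{eq:adm} says that $\Gamma\le1-2E_*$. The minimum is then at $E_*=(1-\Gamma)/2$.

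For 3), $h_t$ is continuous and strictly increasing, so $\delta<1-2t$. The bound of \cite{yang24} gives $\Delta_q\le\delta$. If $\Gamma>1-2t$, we could increase $\kappa$ until $\Gamma=1-2t$, and 1) would give $D_\KL(pr\|q)\ge B(1-2t)$, a contradiction. So 1) applies and yields $\Gamma\le\delta$.
\end{proof}

For $\kappa=0$, part 3) halves the guarantee $\Delta_q\le\delta$ of \cite{yang24}. In terms of divergence, $h_t(u)/u$ is non-decreasing on the first segment, so part 1) improves $h_t(\Delta_q)$ by a factor of at least $\Gamma/\Delta_q$. For $t>0$ we have $h_t(u)\sim u^2/(4t)$ as $u\to0$. The factor at $\kappa=0$ is therefore at least $2$ and tends to $4$ as $\Delta_q\to0$.

Two classical bounds give further points of comparison. For $E_*=\kappa=0$ and $E_q\le\frac12$, our bound reads $D_\KL\ge2E_q\log2$. When $q$ is the true posterior given a feature, this is the Hellman--Raviv inequality \cite{hellman}. Next, let $d$ be the binary KL divergence. Applying data processing to the event $c=c_*^x$, as Han and Verd\'u \cite{han} do for mutual information, gives $D_\KL\ge d(E_*\|E_q-\kappa)$ for $\kappa\le\Delta_q$. On the first segment with $\kappa\le\Delta_q/2$, this is the divergence of \eqref{eq:PQ} after merging the first two entries. It is thus strictly weaker than our bound when $\Gamma>0$ and $w<1$. Table~\ref{tab:compare} evaluates the bounds in one example.

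\begin{table}[t]
\centering
\caption{Lower bounds on $D_\KL$ in $10^{-3}$ nats, for $E_*=t=0.01$ and $\Delta_q=0.01$.}
\label{tab:compare}
\begin{tabular}{l|ccc}
Bound&$\kappa=0.005$&$\kappa=0.0025$&$\kappa=0$\\\hline
$B(\Delta_q)$ \cite{nussbaum,schluter}&0.05&0.05&0.05\\
$h_t(\Delta_q)$ \cite{yang24}&1.70&1.70&1.70\\
$d(E_*\|E_q-\kappa)$, after \cite{han}&0.96&1.93&3.12\\
Theorem~\ref{thm:main}&1.70&3.32&5.23
\end{tabular}
\end{table}

Finally, $\kappa_q$ cannot be replaced by the mean gap $S-A_q$. Take two observations with probabilities $0.8$ and $0.2$, true posteriors $(1,0)$ and $(0,1)$, and model posteriors $(\frac78,\frac18)$ and $(\frac12,\frac12)$. Then $E_*=0$, $\Delta_q=0.2$ and $S=A_q=0.8$. However, $\bar D_\KL=0.8\log\frac87+0.2\log2<0.246$, while $h_0(2\Delta_q)=0.4\log2>0.277$.

\section{Conclusion}
We determined the smallest conditional $f$-divergence that is compatible with a given Bayes error, error mismatch, overconfidence level and number of classes. For the KL divergence the answer has a closed form and also applies to joint distributions. It is strictly larger than the bound of Yang et al.\ whenever the overconfidence level is less than half the mismatch. When the Bayes error and the divergence are small, a model that is not overconfident has at most half the mismatch that their bound allows.

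\end{document}
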